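# IMPUTATION DETERMINES THE COST OF CERTIFYING A BINARY-SCORE LEADERBOARD, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluation pays for model calls, and it need not run every model on every item. We ask how many calls it takes to certify the ranking of $M$ models. Items are independent, and scores are binary with distinct means and an arbitrary joint law $P$. A procedure may choose items by their features, choose models by the scores already seen, and return to earlier items. We show that the answer is governed by the cost of imputing the scores of a *single* item, which defines a number $\Lambda(P)$. For $\delta\le1/4$, a procedure that errs with probability at most $\delta$ under every law, and succeeds with probability $1-\delta$ under $P$, needs at least $\Lambda\log(1/\delta)/100$ expected calls. A certificate tuned to $P$, but valid under every law, needs at most $150L^2\Lambda\log(M/\delta)$, where $L$ is logarithmic in the inverse of the smallest gap. The factor $L^2$ cannot be improved. A single procedure with no knowledge of $P$ is within $O(L^3)$ of optimal as $\delta\to0$. At fixed $\delta$ it also pays a learning cost, and we show that some such cost is unavoidable. Finally, two leaderboards on which every pair of models has the same joint law can differ in cost by a factor of order $M/\log^4M$.

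## 1 INTRODUCTION

Certifying a close ranking is expensive. Anonymous (2027) show that one twenty-model MMLU leaderboard needs at least 42,607 items, and their certificate uses about 77,000. Run in full, that is over 1.5 million model calls. Their lower bound counts items, so it leaves open how many of the twenty models must be run on each one.

There are many ways to try to run fewer. An evaluator can skip items that look uninformative, let one model stand in for its relatives, or use the first few answers on an item to decide whom to ask next (§6). A lower bound on calls has to cover every combination of these devices. It also has to depend on the whole joint law of the scores, since the answers of several models may determine that of another.

**What this paper does.** We determine the number of calls, for every law, up to logarithmic factors. Let $q(n)$ be the least expected cost of filling in the scores of one item so that a pair with gap $\Delta_e$ has its difference predicted with mean squared error $n\Delta_e^2$. Pairs with gap at most $8/n$ must be scored outright. Put $\Lambda=\sup_n n\,q(n)$. With one unit per call and $\delta\le1/4$, the optimal expected cost $C^*(P,\delta)$ satisfies

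$$\tfrac1{100}\,\Lambda\log\frac1\delta\;\le\;C^*(P,\delta)\;\le\;150\,L^2\Lambda\log\frac M\delta,\qquad L=\Big\lceil\log_2\frac{16}{\Delta^2}\Big\rceil,\tag{1}$$

where $\Delta>0$ is the smallest gap.

The main step is the lower bound, which turns any valid procedure into an imputation rule. We plant one item in many simulated runs of the procedure and collect the calls made on it. If those calls left much of a difference unexplained, the residual would define a nearby law that reverses the pair without the procedure noticing.

The upper bound runs imputation rules at several accuracies and lets each correct the next. So, up to logarithms, any saving in calls can be obtained by predicting scores and correcting the predictions.

**Contributions.**

- An instance-specific lower bound on calls for all adaptive procedures, at every gap and confidence level, with no assumption on the dependence between models (§3).
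- A certificate that matches it up to logarithms when tuned to the law, and one that needs no tuning but pays an additive learning cost (§4).
- Bounds on $\Lambda$ from latent structure and noise, a proof that pairwise statistics do not determine the cost, and examples showing that the factor $L^2$ and a learning cost are necessary (§5).

## 2 What a certificate pays for

### 2.1 Items, scores and calls

An item is $\omega=(X,Y)$. The covariate $X$ lies in a fixed finite set and holds everything that is free to read, such as the question text or the answers of older models. It may be constant. The vector $Y\in\{0,1\}^M$ holds the scores of $M\ge2$ models. Items are drawn independently from a law $P$.

Write $\theta_j=\mathbb E_PY_j$. We assume that these accuracies are distinct under the law whose cost we study. For a pair $e=(j,k)$ with $\theta_j>\theta_k$, put

$$D_e=Y_j-Y_k,\qquad\Delta_e=\theta_j-\theta_k.$$

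Let $\Delta_j$ be the smallest gap of a pair containing $j$, and $\Delta$ the smallest gap overall. Since $(M-1)\Delta\le1$, we have $M\le2/\Delta$ and $\log M\le L$.

At each step a *procedure* does one of three things:

- it draws a new item and reads its covariate, for free;
- it calls a model $j$ on any item drawn so far, and sees the score at price $c_j>0$;
- it stops, with a total order or with no output.

Each choice may depend on the past and on internal randomness. We write $c(J)=\sum_{j\in J}c_j$, and $c_{\rm all}$ for the sum of all prices. *Unit prices* means $c_j=1$ for all $j$.

### 2.2 Validity and the cost of an instance

An order has an *inversion* if it places a model above one of strictly larger accuracy. A procedure is *$\delta$-valid* if, under every law, it outputs an order with an inversion with probability at most $\delta$.

We define $C^*(P,\delta)$ as the infimum of the expected cost under $P$, over the $\delta$-valid procedures that output the true order with probability at least $1-\delta$ under $P$. These procedures may be designed with $P$ in mind.

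### 2.3 Imputing one item

A *deterministic imputer* reads the covariate of one item, calls models on it adaptively and without repetition, and outputs a guess $\hat Y\in\{0,1\}^M$. There are finitely many. An *imputer* $\tau$ is a random mixture of them. Its *price* is its expected cost under $P$, and its error on $e=(j,k)$ is

$$\mathrm{err}_e(\tau)=\mathbb E_P\big(D_e-(\hat Y_j-\hat Y_k)\big)^2.$$

For real $n\ge1$, let $J_n=\{j:n\Delta_j\le8\}$, and define

$$q(n)=c(J_n)+\min\big\{\mathrm{price}(\tau):\ \mathrm{err}_e(\tau)\le n\Delta_e^2\text{ for all }e\text{ with }n\Delta_e>8\big\},$$

$$\Lambda(P)=\sup_{n\ge1}n\,q(n).\tag{2}$$

The minimum is a finite linear program. It is feasible because the *full* imputer, which calls every model, has no error. The *empty* imputer calls nothing, outputs zeros, and has error at most 1. Hence $q(n)=0$ for $n\ge2^L$. Also $q(1)=c_{\rm all}$.

The tolerance $n\Delta_e^2$ is the error that a correction based on $n$ items can absorb. The set $J_n$ accounts for failures too rare to appear among $n$ items.

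As an example, take two models with unit prices that disagree on a share $s$ of the items. Then $q\le2$, and $q(n)=0$ for $n>8s/\Delta^2$. So $\Lambda\le16s/\Delta^2$, the familiar order for a paired test.

## 3 How many calls the problem needs

Write $\mathrm{kl}$ for the binary relative entropy.

**Theorem 1 (Call requirement).** *Let $P$ have distinct accuracies. Suppose a $\delta$-valid procedure has expected cost $C$ under $P$ and outputs the true order with probability at least $p>\delta$.*

*(a) With unit prices, $C\ge\mathrm{kl}(p,\delta)\,\Lambda(P)/34$.*

*(b) With arbitrary prices, if all accuracies lie in $[b,1-b]$ with $b>0$, then $C\ge b\,\mathrm{kl}(p,\delta)\,\Lambda(P)/9$.*

For $\delta\le1/4$ we have $\mathrm{kl}(1-\delta,\delta)\ge0.39\log(1/\delta)$, so (a) gives the left side of (1).

### 3.1 A procedure seen from one item

Cutting the procedure off after $T_0$ steps, with no output, preserves validity and does not raise its cost. The success probability of the cut procedure converges to that of the original as $T_0\to\infty$. By continuity of $\mathrm{kl}$, it suffices to treat procedures with at most $T_0$ steps. Put $\kappa=\mathrm{kl}(p,\delta)$.

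Fix any $T\ge T_0$. Draw $T$ items in advance and reveal all their covariates. Given its internal randomness, the procedure is a decision tree on these items. Each leaf is a product $\sigma_1\times\dots\times\sigma_T$, where $\sigma_i$ is the set of values of item $i$ consistent with what was seen of it. The likelihood ratio of a transcript therefore factors over items.

Let $Q$ be a law with $P\ll Q$ that strictly reverses some pair. The true order of $P$ is output with probability at least $p$ under $P$ and at most $\delta$ under $Q$. The data-processing inequality gives

$$\kappa\le\mathbb E_P\sum_{i=1}^T\log\frac{P(\sigma_i)}{Q(\sigma_i)}.\tag{3}$$

A *probe* acts on one real item $\omega$. It picks a position $i$ uniformly from $\{1,\dots,T\}$, places $\omega$ there, simulates the other items from $P$, and runs the procedure. Only the calls on position $i$ are really made, so a probe has price $C/T$.

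The *seed* $s$ of a probe consists of the position, the simulated items and the internal randomness. It is independent of $\omega$. For a fixed seed the probe is a decision tree on $\omega$, with leaf $\sigma_i$. Let $\Pi_s$ be conditional expectation given that leaf, an orthogonal projection in $L^2(P)$.

If $Q=(1-t\varphi)P$, then $Q(\sigma_i)/P(\sigma_i)=1-t\,\Pi_s\varphi(\omega)$. In that case (3) reads

$$\kappa\le T\,\mathbb E_{s,\omega}\big[-\log(1-t\,\Pi_s\varphi(\omega))\big].\tag{4}$$

### 3.2 An alternative built from the residual

Run $m$ probes, with independent seeds $s_1,\dots,s_m$, on the *same* item. For fixed seeds, let $\Pi_{1:m}$ be conditional expectation given $X$ and all $m$ leaves. For a pair $e$, put

$$\rho_m=D_e-\Pi_{1:m}D_e,\qquad v_m=\mathbb E_{\rm seeds}\|\rho_m\|^2,$$

with norms in $L^2(P)$. The sequence $v_m$ is non-increasing.

**Lemma 2 (Probes explain every difference).** *For every pair $e$ and every $m\ge1$,*

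$$v_m\le\max\Big\{4\Delta_e,\ \frac{T\Delta_e^2}{m\kappa}\Big\}.$$

*Proof.* Fix $i\ge0$ with $v_i>4\Delta_e$. Average the residual over the seeds to get a function of the item alone:

$$\varphi=\mathbb E_{s_1,\dots,s_i}\,\rho_i.$$

For every choice of seeds, $|\rho_i|\le2$, $\mathbb E_P\rho_i=0$ and $\langle\rho_i,D_e\rangle=\|\rho_i\|^2$. Therefore

$$|\varphi|\le2,\qquad\mathbb E_P\varphi=0,\qquad\langle\varphi,D_e\rangle=v_i.$$

Next we bound what a fresh probe sees of $\varphi$. The range of $\Pi_{s_{i+1}}$ lies in that of $\Pi_{1:i+1}$, and $\Pi_{1:i+1}\rho_i=\rho_i-\rho_{i+1}$. Jensen's inequality and Pythagoras' theorem give

$$\mathbb E\|\Pi_{s_{i+1}}\varphi\|^2\le\mathbb E\|\Pi_{s_{i+1}}\rho_i\|^2\le\mathbb E\|\rho_i-\rho_{i+1}\|^2=v_i-v_{i+1}.\tag{5}$$

Take $t\in(\Delta_e/v_i,\,1/4]$ and $Q=(1-t\varphi)P$. This is a law with density in $[1/2,3/2]$. It reverses the pair, because $\mathbb E_QD_e=\Delta_e-tv_i<0$.

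For $|x|\le1/2$ we have $-\log(1-x)\le x+x^2$, and $\Pi_s\varphi$ has mean zero. So (4) and (5) give $\kappa\le Tt^2(v_i-v_{i+1})$. Letting $t$ decrease to $\Delta_e/v_i$,

$$\frac{v_i-v_{i+1}}{v_i^2}\ge\frac{\kappa}{T\Delta_e^2}.$$

Now suppose $v_m>4\Delta_e$. The last inequality then holds for every $i<m$, and its left side is at most $1/v_{i+1}-1/v_i$. Summing over $i$ gives $1/v_m\ge m\kappa/(T\Delta_e^2)$. ∎

The alternative depends on the pair, but the probes do not. One collection of probes therefore explains all differences at once.

### 3.3 Rare failures

Let $N_j$ be the expected number of calls to model $j$ under $P$.

**Lemma 3 (Close models must be called).** *For every pair $e=(j,k)$, $N_j+N_k\ge\kappa/\Delta_e$. If all accuracies lie in $[b,1-b]$, then each of $N_j$ and $N_k$ is at least $b\kappa/\Delta_e$.*

*Proof.* Obtain $Q$ from $P$ by setting $Y_j$ to 0 with probability $\varepsilon$ and, independently, $Y_k$ to 1 with probability $\varepsilon$. Then $\mathbb E_QD_e=\Delta_e-\varepsilon(1+\Delta_e)$, which is negative for $\varepsilon>\Delta_e/(1+\Delta_e)$.

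If a set $\sigma$ fixes $a$ of these two scores, then $Q(\sigma)\ge(1-\varepsilon)^aP(\sigma)$. So (3) gives $\kappa\le(N_j+N_k)\log\frac1{1-\varepsilon}$. Letting $\varepsilon$ decrease to its threshold,

$$\kappa\le(N_j+N_k)\log(1+\Delta_e)\le(N_j+N_k)\Delta_e.$$

Changing only $Y_j$ reverses the pair once $\varepsilon>\Delta_e/\theta_j$. The same argument gives $\kappa\le N_j\log(\theta_j/\theta_k)\le N_j\Delta_e/b$. Changing only $Y_k$ gives $\kappa\le N_k\log\frac{1-\theta_k}{1-\theta_j}\le N_k\Delta_e/b$. ∎

### 3.4 The bound

*Proof of Theorem 1.* Fix $n\ge1$ and put $m=\lceil2T/(n\kappa)\rceil$. Consider the imputer that runs $m$ probes and then draws $\hat Y$ from the conditional law of $Y$ given what it saw.

Given the seeds and the observations, $Y$ and $\hat Y$ are independent with the same law. By Lemma 2,

$$\mathrm{err}_e=2v_m\le\max\{8\Delta_e,\,n\Delta_e^2\}.$$

So the imputer is feasible in (2). Its price is at most $mC/T\le2C/(n\kappa)+C/T$. Since $T$ can be arbitrarily large, the minimum in (2) is at most $2C/(n\kappa)$.

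It remains to bound $c(J_n)$. With unit prices, let $a$ be the number of pairs that are adjacent in the true order and have gap at most $8/n$. Then $|J_n|\le2a$. Each model lies in at most two adjacent pairs, so Lemma 3 gives $2C\ge a\kappa n/8$. Hence $|J_n|\le32C/(n\kappa)$ and $nq(n)\le34C/\kappa$, which proves (a).

Under the assumption of (b), every $j\in J_n$ has $N_j\ge b\kappa n/8$. Thus $c(J_n)\le8C/(b\kappa n)$. Since $b\le1/2$, we get $nq(n)\le(2+8/b)C/\kappa\le9C/(b\kappa)$. ∎

## 4 A certificate that comes within logarithms of it

The certificate combines a multilevel telescoping sum (Giles, 2008) with a test by betting (Waudby-Smith & Ramdas, 2024). Poor predictions cost it power, and never validity.

### 4.1 Betting on a telescoping sum

Fix an oriented pair with difference $D$, a scale $\gamma\in(0,1]$, a number $A\ge1$, an integer $R\ge1$, and an integer $L'$ with $2^{L'}\ge16/\gamma^2$.

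For each level $\ell=0,\dots,L'$, fix a possibly randomized rule that acts on one item and returns a prediction $f_\ell\in[-1,1]$ of $D$. We require two things, for every possible item:

- $f_\ell=D$ whenever $2^\ell\gamma\le8$, so in particular $f_0=D$;
- $f_{L'}=0$, with no calls made.

For each $\ell=1,\dots,L'$, draw $R2^\ell$ fresh items. On each, run rules $\ell-1$ and $\ell$ with fresh randomness and record $g_\ell=f_{\ell-1}-f_\ell$. Put

$$W=\prod_{\ell=1}^{L'}\ \prod_{\text{items of level }\ell}\Big(1+\frac{\lambda g_\ell}{2^\ell\gamma}\Big),\qquad\lambda=\frac1{12AL'}.$$

**Lemma 4 (Multilevel test).** *Let $\alpha\in(0,1)$.*

*(a) Under any law with $\mathbb ED\le0$, the probability that $W\ge1/\alpha$ is at most $\alpha$.*

*(b) If $\mathbb ED\ge\gamma$ and $\mathbb E(D-f_\ell)^2\le A2^\ell\gamma^2$ for all $\ell$, the probability that $W<1/\alpha$ is at most $\alpha^{-1}e^{-R/(24AL')}$.*

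*(c) If rule $\ell$ has price $q_\ell$, the expected cost is at most $3R\sum_{\ell<L'}2^\ell q_\ell$.*

*Proof.* Put $x_\ell=\lambda g_\ell/(2^\ell\gamma)$. If $2^\ell\gamma\le8$ then $g_\ell=0$. Otherwise $|x_\ell|\le1/4$. So the factors of $W$ are positive and independent. Under any law the means telescope:

$$\sum_\ell R2^\ell\,\mathbb Ex_\ell=\frac{\lambda R}\gamma\sum_\ell(\mathbb Ef_{\ell-1}-\mathbb Ef_\ell)=\frac{\lambda R}\gamma\,\mathbb ED.$$

Hence $\mathbb EW\le\exp(\lambda R\,\mathbb ED/\gamma)$, and Markov's inequality gives (a).

For (b), the triangle inequality in $L^2$ gives $\mathbb Eg_\ell^2\le(1+2^{-1/2})^2A2^\ell\gamma^2\le3A2^\ell\gamma^2$. Thus $\sum_\ell R2^\ell\,\mathbb Ex_\ell^2\le3AL'R\lambda^2$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,

$$\mathbb EW^{-1}\le\exp(-\lambda R+6AL'R\lambda^2)=e^{-R/(24AL')}.$$

Apply Markov's inequality to $W^{-1}$.

For (c), rule $\ell$ is run on at most $R2^\ell+R2^{\ell+1}$ items. ∎

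### 4.2 A certificate tuned to the law

**Theorem 5 (Matching certificate).** *For arbitrary prices, every $P$ with distinct accuracies and every $\delta\le1/4$,*

$$C^*(P,\delta)\le150\,L^2\Lambda(P)\log(M/\delta).$$

*Proof.* At level $\ell<L$, call the models in $J_{2^\ell}$ and run an imputer attaining the minimum in $q(2^\ell)$. For a pair $e$ adjacent in the true order of $P$, predict $D_e$ by its true value if $2^\ell\Delta_e\le8$. Both of its models have then been called. Otherwise use the imputed difference. At level $L$, predict zero.

Run the test of §4.1 for all $M-1$ adjacent pairs on the same items and calls, with

$$\gamma=\Delta_e,\qquad A=1,\qquad L'=L,\qquad R=\lceil24L\log(M/\delta^2)\rceil.$$

Output the true order of $P$ if every product is at least $1/\delta$, and otherwise output nothing.

Suppose this fixed order has an inversion under some law. Then one fixed adjacent pair has a negative mean difference, and it passes with probability at most $\delta$ by Lemma 4(a). So the procedure is $\delta$-valid.

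Under $P$, the error condition of Lemma 4(b) holds below level $L$ by (2). It holds at level $L$ because $2^L\Delta_e^2\ge1$. Each pair therefore fails with probability at most $\delta/M$.

By Lemma 4(c), the expected cost is at most $3RL\Lambda\le75L^2\Lambda\log(M/\delta^2)$, which gives the claim. ∎

This certificate fixes its sample sizes in advance and treats each item separately. When the law is given, adapting across items and revisiting them are thus worth only logarithmic factors.

### 4.3 When the law is unknown

An evaluator has to learn both the gaps and the imputers. Let $\mathcal F$ be any set of deterministic imputers that contains the full and the empty one. Define $q_{\mathcal F}$ and $\Lambda_{\mathcal F}$ by (2), allowing only mixtures of members of $\mathcal F$.

**Theorem 6 (Certificate without tuning).** *For every such $\mathcal F$, arbitrary prices and $\delta\le1/4$, there is one $\delta$-valid procedure with the following property. Under every $P$ with distinct accuracies, it stops almost surely and outputs the true order with probability at least $1-\delta$. Its expected cost is*

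$$O\Big(L^3\,\Lambda_{\mathcal F}(P)\,u+\frac{c_{\rm all}}\Delta\big(L+\log|\mathcal F|\big)\sqrt u\Big),\qquad u=L+\log\frac1\delta,$$

*with an absolute implied constant.*

The procedure halves a target gap from phase to phase. In each phase it chooses imputers on a fully scored pilot and applies Lemma 4 to the unresolved pairs. Appendix A gives the proof.

The pilot needs only about $1/\Delta$ items per unit of $\log|\mathcal F|$, because no tolerance in (2) is below $8\Delta$. If $\mathcal F$ contains all deterministic imputers, then $\Lambda_{\mathcal F}=\Lambda$. The second term is $o(\log(1/\delta))$, so under either condition of Theorem 1 the procedure is within $O(L^3)$ of optimal as $\delta\to0$. In case (b) the constant depends on $b$.

## 5 What this costs on structured leaderboards

Prices are unit in §§5.1–5.3.

### 5.1 Shared structure and private noise

**Proposition 7 (Effective number of models).** *Let $P$ have distinct accuracies.*

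*(a) Let $Z$ be any finitely valued variable defined jointly with $(X,Y)$. Put $h=I(Y;Z\mid X)$, in nats, and $\eta=\max_j\mathbb E\,\mathrm{Var}(Y_j\mid X,Z)$. Then*

$$\Lambda\le16\,(2+h+\eta M)/\Delta^2.$$

*(b) Suppose $\mathrm{Var}(Y_j\mid X,Y_{-j})\ge\eta_0$ almost surely for every $j$, and every adjacent gap is at most $\bar\Delta$. Then*

$$\Lambda\ge\eta_0M/(4\bar\Delta^2).$$

*Proof.* (a) If $n\le8/\Delta$, then $nq(n)\le2Mn\le32/\Delta^2$. For larger $n$ the set $J_n$ is empty. If also $n\Delta^2<16\eta$, the full imputer gives $nq(n)\le16\eta M/\Delta^2$.

In the remaining case put $v=n\Delta^2/8$. While some model's score has mutual information above $v$ with $Z$, conditionally on the values seen so far, call that model. Then draw $\hat Y$ from its conditional law. By the chain rule, the expected number of calls is at most $h/v$.

Let $H$ be the final history, including $X$. Pinsker's inequality gives $\mathrm{Var}(\mathbb E[Y_j\mid H,Z]\mid H)\le v/2$. By the law of total variance, $\mathbb E\,\mathrm{Var}(Y_j\mid H)\le\eta+v/2$. Hence every pair has

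$$\mathrm{err}_e=2\,\mathbb E\,\mathrm{Var}(D_e\mid H)\le8\eta+4v\le n\Delta^2.$$

So $nq(n)\le8h/\Delta^2$.

(b) Put $n=\eta_0/(2\bar\Delta^2)$. If $n\le1$, use $\Lambda\ge q(1)=M$. Otherwise take a feasible imputer in (2) and a model $j\notin J_n$. Let $e$ be an adjacent pair containing $j$. Then $n\Delta_e>8$, so $\mathrm{err}_e\le\eta_0/2$.

For a deterministic imputer, the event that $j$ is not called is determined by $(X,Y_{-j})$, and so is the output on that event. Hence $\mathrm{err}_e\ge\eta_0\,\mathbb P(j\text{ is not called})$, and this passes to mixtures. Every $j\notin J_n$ is therefore called with probability at least $1/2$. So $q(n)\ge M/2$. ∎

In (a), the quantity $2+h+\eta M$ replaces the number of models. For example, suppose each score is a linear threshold function of a $d$-dimensional latent trait of the item. By Sauer's lemma there are at most $(M+1)^d$ score vectors. Taking $Z=Y$ gives $\Lambda=O(d\log M/\Delta^2)$.

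Part (b) is the matching obstruction. When gaps are comparable, private noise has to be paid for on every model, whatever the procedure.

### 5.2 Pairs do not determine the cost

**Corollary 8.** *For each $M=2^d-1\ge3$ there are laws $P_0$ and $P_1$, with no covariate, under which every pair $(Y_j,Y_k)$ has the same joint law, and for all $\delta\le1/4$,*

$$C^*(P_0,\delta)/C^*(P_1,\delta)=\Omega(M/\log^4M).$$

*Proof.* Put $\Delta=1/(4M^2)$. Under $P_0$ the scores are independent, with means $\theta_j=1/2+j\Delta$. Proposition 7(b) gives $\Lambda(P_0)\ge3M/(64\Delta^2)$.

For $P_1$, draw $Z$ uniformly from $\mathbb F_2^d$, and let $B_1,\dots,B_M$ be its nonzero linear forms. These are pairwise independent fair bits. Put $Y_j=\max(B_j,\xi_j)$, where the $\xi_j$ are independent Bernoulli$(2j\Delta)$ variables, independent of $Z$. The scores are pairwise independent with means $\theta_j$.

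Here $h\le\log(M+1)$ and $\eta\le2M\Delta$, so Proposition 7(a) gives $\Lambda(P_1)=O(\log M/\Delta^2)$. Apply (1), with $L=O(\log M)$. ∎

No formula in the gaps, disagreement rates and covariance matrix can therefore give the cost in calls up to logarithms.

### 5.3 What the remaining factors are

The lower end of (1) is attained. Take two independent models with accuracies $1/2$ and $1/2+\Delta\le3/4$. Proposition 7(b) gives $\Lambda=\Omega(\Delta^{-2})$, and a Hoeffding test uses $O(\Delta^{-2}\log(1/\delta))$ calls. The upper end is attained too.

**Proposition 9 (The factor $L^2$ is necessary).** *For every integer $m\ge2$ there is a two-model law, with a covariate, such that $L=4m+4$ and, for all $\delta\le1/4$,*

$$C^*(P,\delta)\ge m^2\Lambda(P)\,\mathrm{kl}(1-\delta,\delta)/256.$$

Nor can the learning term in Theorem 6 simply be deleted.

**Proposition 10 (Learning has a cost).** *Let $M$ be large, let $\delta\le1/4$, and suppose there is no covariate. Take any $\delta$-valid procedure that outputs the true order with probability at least $1-\delta$ under every law with distinct accuracies. There is a law with $\Delta\ge1/(8M)$ and $\Lambda=O(M^2\log M)$ under which its expected cost is $\Omega(M^3)$.*

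Appendix B proves both. The law in Proposition 10 resamples a finite bank of items, which a tuned procedure can memorize. This is a reason for care when savings in calls are measured by replaying a bank.

### 5.4 Certifying only the best model

Theorem 1(b) and Theorem 5 also hold for certifying the best model. In the definitions of $\Delta_j$, $\Delta$ and $\Lambda$, keep only the $M-1$ pairs that contain it. Lemmas 2 and 3 treat one pair at a time, and reversing any of these pairs makes the claim false. The certificate tests those same pairs.

Both results also hold if procedures must visit each item once and choose all its calls before seeing any of its scores. Restrict the imputers in (2) in the same way. Probes inherit the restriction, and so does the certificate.

## 6 Related work

**Certified leaderboards.** Anonymous (2027) pose the certification problem studied here and bound the number of items. Their alternative tilts the disagreements of one pair and is fixed in advance. Ours is built from what the procedure fails to observe, which is what lets it price calls. Kuang & Xia (2026) give anytime-valid top-$K$ evaluation with selective queries. Sui & Tang (2026) study zero-error certificates for a fixed score matrix.

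**Bandits with dependent arms.** The closest work is Saad et al. (2023), where any subset of arms can be observed on each draw. They identify the best arm at a cost given by a sum of pairwise variance-to-squared-gap ratios and inverse gaps. They leave open a sharper lower bound under general dependence. For binary rewards with means bounded away from 0 and 1, §5.4 gives an instance-specific lower bound that a tuned procedure attains up to logarithms.

Inequality (3) is the standard change of measure (Kaufmann et al., 2016). For a finite set of experiments, the optimal rate as $\delta\to0$ is classically the value of a game between designs and alternatives (Chernoff, 1959; Garivier & Kaufmann, 2016). Here the experiments are all decision trees on an item, and (1) evaluates the cost up to logarithms with no reference to alternatives.

**Inference with predictions.** Correcting cheap predictions with a few expensive observations underlies multilevel Monte Carlo (Giles, 2008), multilevel linear estimation (Schaden & Ullmann, 2020), and prediction-powered and active inference (Angelopoulos et al., 2023; Zrnic & Candès, 2024). Cowen-Breen et al. (2026) allocate a budget over subsets of predictors and prove minimax optimality over laws with a given covariance. Brawand et al. (2026) optimize predictor subsets together with label allocation.

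For model evaluation, Balkır et al. (2026) choose items by item-response theory, Wu et al. (2026) use historical structure, and Zouhar et al. (2026) allocate effort with predicted scores. Our upper bounds use the same principle as this literature. The new point is the converse, which holds law by law and against all adaptive procedures.

**Borrowed techniques.** Planting one input among simulated ones comes from direct-sum arguments in information complexity (Bar-Yossef et al., 2004). The recursion for $1/v_m$ resembles the analysis of greedy approximation (Jones, 1992). Proposition 7(a) is an adaptive form of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Testing each adjacent pair of a fixed order at level $\delta$ is an intersection–union test (Berger, 1982). The phases of Theorem 6 follow successive elimination (Even-Dar et al., 2006).

## 7 Conclusion

For binary scores on independent items, the number of calls needed to certify a ranking is fixed, up to logarithmic factors, by the cost of imputing one item. Every valid procedure yields imputers, and imputers yield a valid certificate. An evaluator who does not know the law also pays to learn them.

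The results concern calls and not computation. We do not claim that good imputers can be found efficiently, we have not optimized the constants, and we report no experiments.

## A PROOF OF THEOREM 6

**The procedure.** All pairs start unresolved. Phase $r=0,1,2,\dots$ uses

$$\gamma=2^{-r},\quad L_r=2r+4,\quad\alpha_r=\frac{\delta\,2^{-r-1}}{M^2},\quad\beta_r=8^{-r},$$

$$u_r=1+r+\log\frac M\delta,\qquad x_r=\log\frac{2|\mathcal F|M^2}{\beta_r}.$$

Let $V$ be the set of models that lie in an unresolved pair.

1. *Pilot.* Call every model on $m_r=\lceil4x_r\sqrt{u_r}/\gamma\rceil$ fresh items. This gives an empirical price and empirical errors for every member of $\mathcal F$, and so for every mixture.

2. *Rules.* For each $\ell<L_r$, put $n=2^\ell$. If $n\gamma\le8$, take $J=V$ and the empty imputer. Otherwise choose $J\subseteq V$ and a mixture $\tau$ to minimize $c(J)$ plus the empirical price of $\tau$. The constraint is that every unresolved pair not contained in $J$ has empirical error at most $9n\gamma^2$. The choice $J=V$ is always feasible. Rule $\ell$ calls $J$ and runs the imputer. It predicts the true difference for pairs inside $J$, and the imputed difference for the others. Rule $L_r$ predicts zero.

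3. *Test.* Run the test of §4.1 on common fresh items, for both orientations of every unresolved pair. Use $A=19$, $L'=L_r$ and
$$R_r=\lceil456L_r\log(M^2/(\alpha_r\beta_r))\rceil=O((r+1)u_r).$$
Resolve a pair in an orientation whose product is at least $1/\alpha_r$, choosing arbitrarily if both qualify.

Stop when all pairs are resolved. Output the total order they define, if they define one.

**Validity.** Condition on the past and on the pilot. By Lemma 4(a), a given pair is resolved as an inversion in phase $r$ with probability at most $\alpha_r$, under any law. The sum over pairs and phases is at most $\delta$.

**The pilot event.** Take $m_r$ independent copies of a variable in $[0,B]$ with mean $\mu$, and let $\hat\mu$ be their average. By Bernstein's inequality, with probability at least $1-2e^{-x_r}$,

$$|\hat\mu-\mu|\le\sqrt{2B\mu x_r/m_r}+Bx_r/m_r\le\mu/2+2Bx_r/m_r.$$

With $\zeta=\gamma/\sqrt{u_r}\ge4x_r/m_r$, this implies

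$$\hat\mu\le2\mu+B\zeta,\qquad\mu\le2\hat\mu+B\zeta.\tag{6}$$

Apply it to the cost ($B=c_{\rm all}$) and to the squared errors ($B=4$) of each member of $\mathcal F$. There are at most $|\mathcal F|M^2$ such variables. So (6) holds for all of them with probability at least $1-\beta_r$, and by linearity it then holds for all mixtures. Call this event $E_r$.

**Progress.** When $n\gamma>8$ we have $4\zeta\le n\gamma^2$. So on $E_r$, every chosen rule has true error at most $19n\gamma^2$ on every unresolved pair. The top level satisfies the same bound, since $2^{L_r}\gamma^2=16$.

By Lemma 4(b), an unresolved pair with gap at least $\gamma$ then stays unresolved with probability at most $\beta_r/M^2$. This holds whatever happened in earlier phases.

Let $G_r$ be the event that every pair still unresolved before phase $r$ has gap below $2^{1-r}$. Then $G_0$ always holds, and $\mathbb P(G_r^c)\le2\beta_{r-1}$ for $r\ge1$.

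Put $r_*=\lceil\log_2(1/\Delta)\rceil\le L$. For $r>r_*$, the event $G_r$ means that the procedure has already stopped. So it stops almost surely. By the validity bound, it outputs the true order with probability at least $1-\delta$.

**Cost on $G_r\cap E_r$.** Let $q_\ell$ be the true price of rule $\ell$, and $n=2^\ell$.

If $n\gamma\le8$, note that $V\subseteq J_{4/\gamma}$. Hence $c(V)\le q_{\mathcal F}(4/\gamma)\le\gamma\Lambda_{\mathcal F}/4$, and $nq_\ell\le2\Lambda_{\mathcal F}$.

If $n\gamma>8$, consider the set $J_n\cap V$ together with a mixture attaining $q_{\mathcal F}(n)$. An unresolved pair not contained in this set has $n\Delta_e>8$. Its true error is therefore at most $n\Delta_e^2\le4n\gamma^2$, and by (6) its empirical error is at most $9n\gamma^2$. So this choice is feasible in step 2. Using (6) twice,

$$q_\ell\le2\big(2q_{\mathcal F}(n)+c_{\rm all}\zeta\big)+c_{\rm all}\zeta.$$

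Summing over levels gives

$$\sum_{\ell<L_r}2^\ell q_\ell\le4L_r\Lambda_{\mathcal F}+48\,c_{\rm all}2^r/\sqrt{u_r}.$$

By Lemma 4(c), the test has expected cost

$$O\big((r+1)^2u_r\Lambda_{\mathcal F}+(r+1)2^r\sqrt{u_r}\,c_{\rm all}\big).$$

The pilot costs $O(c_{\rm all}2^rx_r\sqrt{u_r})$ on every event. For $r\le r_*$ we have $u_r=O(u)$ and $x_r=O(L+\log|\mathcal F|)$. Summing both costs over $r\le r_*$ gives the stated bound.

**Cost elsewhere.** Phase $r$ is run outside $G_r\cap E_r$ with probability $O(8^{-r})$, and its test never costs more than $O(R_r4^rc_{\rm all})$. These contributions sum to $O(u\,c_{\rm all})$. This is $O(u\Lambda_{\mathcal F})$, because $\Lambda_{\mathcal F}\ge q_{\mathcal F}(1)=c_{\rm all}$.

A phase $r>r_*$ is run only on $G_r^c$. The pilots of those phases therefore contribute $O(c_{\rm all}(L+\log|\mathcal F|)\sqrt u)$. ∎

## B PROOFS OF PROPOSITIONS 9 AND 10

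**Proof of Proposition 9.** Put $\Delta=4^{-m}$, so that $L=4m+4$. Let $X\in\{1,\dots,m\}$ have probabilities $p_x=2^{-x}/(1-2^{-m})$, which lie in $[2^{-x},2^{1-x}]$. Put $s_x=4^x\Delta$. Given $X=x$, let $D=Y_1-Y_2$ equal $\pm1$ with probabilities $(s_x\pm\Delta)/2$, and otherwise let both scores be zero. The gap is $\Delta$.

*Upper bound on $\Lambda$.* For $n\le8/\Delta$ we have $nq(n)\le16/\Delta$. For larger $n$ put $y=n\Delta$. Call both models when $2^X>y/4$, and otherwise output zeros. The error is at most

$$\sum_{x:\,2^x\le y/4}2^{1-x}4^x\Delta\le y\Delta=n\Delta^2.$$

The price is at most $2\sum_{x:\,2^x>y/4}2^{1-x}\le32/y$. Hence $\Lambda\le32/\Delta$.

*Lower bound on the cost.* Put $a=2\sqrt\Delta/m$ and $\mu_x=\Delta-a\sqrt{s_x}$. Then $|\mu_x|\le s_x/2$. Let $Q$ keep the law of $X$, and give $D=\pm1$ the conditional probabilities $(s_x\pm\mu_x)/2$. This reverses the pair, since

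$$\mathbb E_QD=\Delta-\frac{2\Delta}m\sum_xp_x2^x\le-\Delta.$$

Given $X=x$, the relative entropy from $P$ to $Q$ is at most the $\chi^2$ divergence. That is at most

$$2\cdot\frac{a^2s_x/4}{s_x/4}=\frac{8\Delta}{m^2}.$$

Cut the procedure off as in §3.1, and show it both scores of an item at its first call on that item. This can only increase the divergence between transcripts. The chain rule and data processing then give $\mathrm{kl}(1-\delta,\delta)\le8\Delta C/m^2$, where $C$ is the expected number of calls. Combining this with $\Lambda\le32/\Delta$ proves the claim. ∎

**Proof of Proposition 10.** Let $P_0$ have independent scores with means $1/2+j/(4M)$. Proposition 7(b) gives $\Lambda(P_0)\ge3M^3/4$.

Draw a bank $B$ of $N=M^8$ items from $P_0$, and let $P_B$ be its empirical law. Call the bank *good* if every accuracy under $P_B$ is within $1/(16M)$ of its value under $P_0$. By Hoeffding's inequality this has probability $1-o(1)$.

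A good bank has the same order as $P_0$, and its smallest gap is at least $1/(8M)$. Proposition 7(a) with $Z=Y$ has $h\le\log N$ and $\eta=0$. It gives $\Lambda(P_B)=O(M^2\log M)$.

Let $t$ be ten times the largest expected cost of the procedure over good banks. If $t>M^3$ we are done. Otherwise, cut the procedure off, with no output, before it exceeds $t$ calls. By Markov's inequality, the cut procedure outputs the order of $P_0$ with probability at least $0.65$ on every good bank.

It calls models on at most $t$ items. These come from distinct positions of the bank with probability at least $1-t^2/N=1-o(1)$. For a random bank, items at distinct positions are independent draws from $P_0$. So for large $M$, the cut procedure succeeds under $P_0$ with probability at least $0.6$.

The cut procedure is also $\tfrac14$-valid and costs at most $t$. Theorem 1(a) gives

$$t\ge\mathrm{kl}(0.6,0.25)\,\Lambda(P_0)/34=\Omega(M^3).\qquad∎$$
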